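# IDENTIFIABILITY OF GAUSSIAN SOURCES FROM NONLINEAR PARTIAL VIEWS: EXACT CRITERIA AND RECOVERY BY WALK CORRELATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine exactly what is identifiable when jointly Gaussian sources are observed through unknown injective maps, one per view, and prescribed pairs of views are recorded together. The cross-view covariances are arbitrary, so latents may be dependent, private, or shared without noise. We describe every Gaussian model that produces the same pair distributions, and derive two necessary and sufficient conditions for affine identifiability. For measurable maps, each source must be spanned by regressions along walks through views that have no variable in common. For homeomorphisms, no continuous rotational symmetry of the cross-covariances may be confined to a connected set of views that have a variable in common. For noiseless coordinate subsets, with all pairs recorded and a generic latent covariance, both conditions become explicit conditions on the visibility pattern. Finally, a sequential correlation objective with a sufficiently large redundancy penalty recovers the whole subspace identifiable under measurable maps. At the population level it is exact and stable, uses one output per dimension, and needs no spectral dominance, overlap ranks, or spectral compatibility.

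## 1 INTRODUCTION

Multi-view learning tries to undo an unknown distortion of each view by using its dependence on the other views. A single view cannot suffice, because many nonlinear maps preserve a given law (Hyvärinen & Pajunen, 1999). Two lines of work give guarantees for several views. When latents are shared without noise, shared blocks are identified up to general invertible maps (von Kügelgen et al., 2021; Lyu et al., 2022; Yao et al., 2024). When the sources are noisy and Gaussian, nonlinear canonical correlation analysis (CCA) recovers them up to affine maps under spectral conditions (Han et al., 2026a;b).

Anonymous (2027) carries the second line to partial observability. That work shows that the sum-of-correlations objective (SUMCOR) can prefer higher-order Hermite modes to source directions. It then proves recovery under global dominance, under pairwise dominance with known overlap ranks, or under spectral compatibility at enlarged width. Its main theorems assume independent latents, isotropic noise, and full coverage, and its Appendix A.4 observes that noiseless sharing lies outside them. These are sufficient conditions for particular objectives. They leave a prior question open: *Which source directions do the recorded pairs determine, and can one encoder per view recover them?*

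We study this question for jointly Gaussian sources with injective observation maps and any graph of recorded pairs. All results concern population distributions, and identifiability is relative to other Gaussian models.

- **All ambiguities.** Every alternative model arises from two operations. One re-encodes variables that a set of views sees exactly and its neighbors do not see at all. The other applies a linear symmetry that varies with exactly shared variables (Theorem 4.1).
- **Exact criteria.** We compute the identifiable subspace of each source, both for measurable maps and for homeomorphisms (Theorem 4.2). Several pairs together can identify every direction even when no single pair identifies any.
- **Noiseless partial observability.** With all pairs recorded and a generic latent covariance, the visibility pattern decides identifiability (Theorem 4.4). Dependence can turn identification of blocks into affine identification of entire sources, including their private latents.
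- **Recovery at minimal width.** Correlations along walks, with a sufficiently large redundancy penalty, recover the subspace identifiable under measurable maps for every spectrum (Theorem 4.5).

## 2 RELATED WORK

**Identifiability of nonlinear CCA.** Han et al. (2026a;b) and Anonymous (2027) use polynomial canonical expansions (Lancaster, 1958) to locate linear functions among the optimizers of correlation objectives. For one Gaussian pair with all canonical correlations in $(0,1)$, identifiability of the model is already accessible by contrastive arguments, since the interaction in the log-density is bilinear (cf. Matthes et al., 2023). We do not claim that case as new. Our characterization also covers correlations equal to zero or one, where a pair may have no joint density, and it accounts for the interaction of different pairs.

**Partial observability and indeterminacy.** Yao et al. (2024) allow general dependent latents and identify shared blocks up to smooth bijections. We assume Gaussianity and obtain the exact affine content of the data. Gresele et al. (2019) give sufficient conditions for multi-view nonlinear ICA. Xi & Bloem-Reddy (2023) express indeterminacies abstractly through measure-preserving maps, and Theorem 4.1 computes these maps for our model. Gao & Sick (2026) find the exact ambiguity of a temporal model with known visibility and an occasional full view. We require neither. The linear algebra below is a form of Schur's lemma for coupled matrices (Lahat et al., 2019). Our counterexamples build on the classical rotation by a radius-dependent angle.

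**Spectral algorithms.** Iterated conditional expectations go back to Breiman & Friedman (1985), and Lederman & Talmon (2018) compose operators across views. Sprekeler et al. (2014) and Blau & Michaeli (2017) suppress features that are functions of earlier ones. Our objective combines these ideas with the dependence measure of Gretton et al. (2005). The new step is to prove exactness for averages of walk operators, which need not commute.

## 3 PROBLEM SETUP AND PRELIMINARIES

**Notation.** A Gaussian space is a finite-dimensional space of centered, jointly Gaussian variables, with the $L^2$ inner product. Random variables and $\sigma$-fields are compared up to null sets. The symbol $\ominus$ denotes an orthogonal complement.

### 3.1 Multi-view Model and Identifiability Target

**Assumption 1 (Gaussian sources and injective views).** The sources $s_i\in\mathbb R^{m_i}$, $i\in[N]$, are jointly Gaussian, and each has a nonsingular covariance. The observations are $x_i=g_i(s_i)$, where each $g_i$ is an injective Borel map into a Euclidean space. The learner knows the law of each $x_i$, and the law of $(x_i,x_j)$ for each edge of a graph $\mathcal E$ on $[N]$.

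This includes the model $s_i=B_iP_ic+\epsilon_i$ of Anonymous (2027), in which $P_i$ selects latent coordinates and $B_i$ is invertible. It also permits correlated latents, general loadings, and absent noise.

After absorbing affine maps into $g_i$, we take $s_i\sim\mathcal N(0,I)$. Let $M=\sum_i m_i$ and $\mathcal F_i=\sigma(x_i)$. We identify the space $\mathcal L_i=\{a^\top s_i\}$ of linear source functions with $\mathbb R^{m_i}$.

**Definition 1 (Gaussian explanation).** Encoders $z_i=f_i(x_i)$, of any finite widths, form a *Gaussian explanation* if

1. $\sigma(z_i)=\mathcal F_i$ for every view;
2. each $z_i$ is Gaussian with nonsingular covariance, and $(z_i,z_j)$ is jointly Gaussian on every edge.

The explanation is *continuous* if each $f_i\circ g_i$ is a homeomorphism between Euclidean spaces.

Up to null sets, explanations are precisely the inverse observation maps of the models that satisfy Assumption 1 and produce the same observed laws. Two models whose observation maps are diffeomorphisms onto the same observation spaces give a continuous explanation.

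Let $\mathcal L_i'$ be the span of the centered coordinates of $z_i$. The *identifiable subspaces* are

$$\mathcal I_i^{\rm meas}=\bigcap_{\text{explanations}}\mathcal L_i',\qquad \mathcal I_i^{\rm cont}=\bigcap_{\text{continuous explanations}}\mathcal L_i'.$$

Both lie in $\mathcal L_i$, since the true sources form an explanation. The model is *affinely identifiable* in a class if the corresponding subspace is $\mathcal L_i$ for every $i$. Every $z_i$ in that class is then an invertible affine function of $s_i$. Indeed, an element of $\mathcal L_i'\ominus\mathcal L_i$ would be both $\mathcal F_i$-measurable and independent of $\mathcal F_i$.

### 3.2 Regression along Walks

The matrix $R_{ji}=\mathbb E[s_js_i^\top]$ represents regression, that is, orthogonal projection, from $\mathcal L_i$ to $\mathcal L_j$. For a walk $w=(i_0,\dots,i_k)$ in $\mathcal E$, define

$$R_w=R_{i_ki_{k-1}}\cdots R_{i_1i_0},\qquad \mathcal T_wf=\mathbb E\big[\cdots\mathbb E[f\mid\mathcal F_{i_1}]\cdots\mid\mathcal F_{i_k}\big],\quad f\in L^2(\mathcal F_{i_0}).$$

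The recorded pairs determine $\mathcal T_w$. We use the following standard form of the Hermite–Mehler expansion.

**Proposition 1 (Janson, 1997, Chapter 4).** *Let $B:\mathcal L\to\mathcal M$ be a contraction between Gaussian spaces. Identify the degree-$q$ Hermite functions of $\mathcal L$ with the symmetric tensors in $\mathcal L^{\otimes q}$, and let $\Gamma(B)$ act on them as $B^{\otimes q}$. Then $\Gamma(B):L^2(\sigma(\mathcal L))\to L^2(\sigma(\mathcal M))$ is a contraction, and $\Gamma$ respects products and adjoints. If $\mathcal L+\mathcal M$ is Gaussian and $B$ is orthogonal projection, then $\Gamma(B)$ is conditional expectation given $\sigma(\mathcal M)$.*

In particular $\mathcal T_w=\Gamma(R_w)$, and its norm on centered functions is $\|R_w\|$.

**Definition 2 (Sharing sets and free walks).** For a nonempty connected set $S$ of views, let $\mathcal C_S=\bigcap_{i\in S}\mathcal L_i$. We call $S$ a *sharing set* if $\mathcal C_S\ne0$. A walk is *free* if the views it visits do not form a sharing set.

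Every singleton is a sharing set. A projection preserves the norm of a vector only when it fixes that vector. Hence a walk that visits exactly $S$ satisfies

$$\ker(I-R_w^\top R_w)=\mathcal C_S. \tag{1}$$

Freeness is therefore observable: it means that $\mathcal T_w$ has norm below one on centered functions.

### 3.3 Block Decomposition of the Sources

A *subsystem* is a family of subspaces $\mathcal V_i\subseteq\mathcal L_i$ with $R_{ji}\mathcal V_i\subseteq\mathcal V_j$ in both directions of every edge. Its *support* is $\{i:\mathcal V_i\neq0\}$. A minimal nonzero subsystem is *irreducible*. A *morphism* is a family of linear maps that commutes with regression on every edge:

$$X_jR_{ji}=R_{ji}X_i. \tag{2}$$

A *symmetry* of a subsystem is a morphism from it to itself consisting of orthogonal maps.

An irreducible subsystem with support $S$ is *all-or-nothing* if one random variable spans $\mathcal V_i$ for all $i\in S$. Otherwise it is *coupled*. For connected $S$, let $\mathcal Y^S$ be the sum of all coupled irreducibles with support $S$. The sum of the all-or-nothing irreducibles with support $S$ equals, at each view of $S$,

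$$\mathcal U^S=\{\ell\in\mathcal C_S:\ \ell\perp\mathcal L_j\text{ for all }j\in\partial S\},$$

where $\partial S$ is the set of neighbors of $S$ outside $S$. We call $\mathcal Y^S$ and $\mathcal U^S$ the *blocks* of the model.

**Lemma 1 (Block decomposition).**

*(a) There is an orthogonal decomposition $\mathcal L_i=\bigoplus_{S\ni i}(\mathcal U^S\oplus\mathcal Y_i^S)$. A morphism of the model to itself preserves each block. If it vanishes on a block at one view of its support, it vanishes on that block.*

*(b) For $i\in S$, the space $\mathcal C_S\ominus\mathcal U^S$ lies in the sum of the blocks of $\mathcal L_i$ whose supports strictly contain $S$. In particular, $\mathcal C_S\perp\mathcal Y_i^S$.*

*(c) For each nonzero $\ell\in\mathcal Y_i^S$, some walk from $i$ of length at most $NM$ visits exactly $S$ and has $R_w\ell\ne0$.*

Appendix A gives the proof. Fix orthonormal coordinates $y_i^S$ for $\mathcal Y_i^S$, $u^S$ for $\mathcal U^S$, and $v^S$ for $\mathcal C_S\ominus\mathcal U^S$. Thus $(u^S,v^S)$ lists the variables common to all views of $S$.

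## 4 THEORY

### 4.1 All Gaussian Explanations

**Theorem 4.1 (Normal form).** *Under Assumption 1, encoders form a Gaussian explanation if and only if, after an invertible affine change of each output, $z_i$ consists of the vectors*

$$\hat y_i^S=O_i^S(u^S,v^S)\,y_i^S\quad\text{and}\quad\hat u^S,\qquad S\ni i. \tag{3}$$

*Here $O^S$ is a Borel map into the symmetry group of $\mathcal Y^S$. The vector $\hat u^S$ is standard Gaussian, is independent of $v^S$, and satisfies $\sigma(\hat u^S,v^S)=\sigma(u^S,v^S)$.*

*If $\mathcal E$ is complete, every explanation is jointly Gaussian across all views. In that case, recording all views at once removes no ambiguity.*

*Proof sketch.* The operator $\mathcal T_w^*\mathcal T_w$ is the same in all explanations. An eigenfunction with eigenvalue in $(0,1)$ is a polynomial once the variables common to the walk are fixed. Gaussian tails force this polynomial to be linear. Such eigenfunctions span the coupled blocks, and their coefficients commute with regression on every edge. The full proof is in Appendix B. □

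### 4.2 Exact Criteria for Affine Identifiability

A *local generator* is a solution of Equation 2 in skew-symmetric matrices that vanishes at all views outside some sharing set. For each sharing set, these generators solve a finite linear system.

**Theorem 4.2 (Identifiable subspaces).** *Under Assumption 1, the following hold.*

*(a) For measurable explanations,*

$$\mathcal I_i^{\rm meas}=\sum_{w\text{ free, starting at }i}\operatorname{col}(R_w^\top). \tag{4}$$

*Walks of length at most $NM$ suffice. The model is affinely identifiable in this class if and only if these column spaces span $\mathbb R^{m_i}$ for every $i$.*

*(b) For continuous explanations,*

$$\mathcal I_i^{\rm cont}=\bigcap_{X\text{ a local generator}}\ker X_i. \tag{5}$$

*The model is affinely identifiable in this class if and only if it has no nonzero local generator. Requiring $C^\infty$ diffeomorphisms does not change Equation 5. Every continuous explanation has the whitened edge covariances $R_{ij}$, up to an orthogonal change of basis in each view.*

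*Proof sketch.* If $S$ is not a sharing set, $O^S$ has no argument and is constant. Otherwise a measurable $O^S$ can switch between $I$ and $-I$. A continuous one stays in a single component of the symmetry group, so it moves only directions that some generator moves. See Appendix C. □

**Corollary 4.3 (Noisy views).** *Under Assumption 1, suppose that $\|R_{ij}\|<1$ on every edge. Let $p_i$ be the codimension of $\sum_{j:\{i,j\}\in\mathcal E}\operatorname{col}(R_{ij})$. The model is affinely identifiable under measurable maps if and only if every $p_i=0$. It is affinely identifiable under homeomorphisms if and only if every $p_i\le1$.*

In the isotropic model of Anonymous (2027), $p_i$ counts the latents of view $i$ that no neighbor sees. Full coverage alone is therefore necessary and sufficient for identifiability under measurable maps. The additional spectral conditions in that work concern its objectives.

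### 4.3 Noiseless Views of Dependent Latents

Now let $s_i=B_iP_ic$ before whitening, with $c\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. This is the Gaussian case of the model of Yao et al. (2024).

Let $n_H$ be the number of latents visible in exactly the views of $H$. Let $\mathcal H$ be the family of nonempty sets with $n_H>0$. Write $H\parallel H'$ when neither set contains the other, and define the *excess*

$$e_H=n_H-\sum_{H'\in\mathcal H:\ H'\parallel H}n_{H'},\qquad H\in\mathcal H.$$

**Theorem 4.4 (Criteria from the visibility pattern).** *In this noiseless model, suppose that all pairs are recorded. For Lebesgue-almost every $\Sigma$, the following hold.*

*(a) We have $\dim\mathcal U^H=\max(e_H,0)$ for $H\in\mathcal H$, and*

$$\mathcal I_i^{\rm cont}=\mathcal L_i\ominus\bigoplus_{H\ni i,\ e_H\ge2}\mathcal U^H.$$

*Thus the model is affinely identifiable under homeomorphisms if and only if every $e_H\le1$.*

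*(b) The model is affinely identifiable under measurable maps if and only if every $e_H\le0$ and the graph $(\mathcal H,\parallel)$ is connected.*

*Proof sketch.* Regress each group of latents on the groups with larger visibility sets. Residuals of nested groups are orthogonal, while residuals of incomparable groups have generic cross-covariances. Simple singular values rule out rotations except on kernels of dimension $\max(e_H,0)$. See Appendix D. □

### 4.4 Recovery by Walk Correlations

The next objective imposes neither invertibility nor Gaussianity on the encoder.

Fix a view $i$ and a finite nonempty set $\mathcal W$ of free walks from $i$. Choose an integer $n\ge1$ such that $\|R_w\|^{2n}\le1/8$ for all $w\in\mathcal W$. This choice uses only observable norms. Define

$$\mathcal K=\frac1{|\mathcal W|}\sum_{w\in\mathcal W}(\mathcal T_w^*\mathcal T_w)^n,\qquad G=\frac1{|\mathcal W|}\sum_{w\in\mathcal W}(R_w^\top R_w)^n.$$

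For a standardized feature $f$, the quantity $\langle f,\mathcal Kf\rangle$ is its average correlation with itself after $n$ round trips of conditional resampling. Let $\mu_1\ge\dots\ge\mu_d>0$ be the positive eigenvalues of $G$.

We choose the scalar encoder coordinates $\zeta_1,\zeta_2,\dots$ in order. The $k$-th maximizes

$$J_k(f)=\langle f,\mathcal Kf\rangle-\lambda\,\mathbb E\Big[f(x)f(x')\,e^{-\|\zeta_{<k}(x)-\zeta_{<k}(x')\|^2/2}\Big] \tag{6}$$

over centered functions of unit variance. Here $x$ and $x'$ are independent copies of $x_i$.

**Theorem 4.5 (Exact and stable recovery).** *Under Assumption 1, suppose that $d\ge1$, and let $0<\mu\le\mu_d$. There is a finite $\lambda_0$, depending only on $d$ and $\mu$, such that the following hold for $\lambda\ge\lambda_0$.*

*(a) The first $d$ maxima are attained and equal $\mu_1,\dots,\mu_d$. Every sequence of maximizers is an orthonormal basis of $\sum_{w\in\mathcal W}\operatorname{col}(R_w^\top)\subseteq\mathcal L_i$. At the next step, $\sup J_{d+1}\le\mu/2$.*

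*(b) Replace $\mathcal K$ by a self-adjoint operator within $\delta$ of it in operator norm, and solve each step to within $\varepsilon$ of its supremum. The resulting encoder is within $C(\delta+\sqrt\varepsilon)$ in $L^2$ of a sequence from (a). The constant $C$ depends only on $d$, $\lambda$, $\mu$, and the gaps between the distinct $\mu_k$.*

*Proof sketch.* The penalty suppresses functions of the coordinates already found. Every remaining Hermite mode of degree $q\ge2$ contains an unused source direction, which bounds its correlation by $q\,8^{1-q}\mu_k$. The competing modes therefore weaken in proportion to the next linear mode. See Appendix E. □

If $\mathcal W$ contains all free walks of length at most $NM$, the encoder spans exactly $\mathcal I_i^{\rm meas}$. Whenever the model is affinely identifiable under measurable maps, it therefore recovers $s_i$ at width $m_i$. In the noisy setting of Corollary 4.3, the edges at $i$ already suffice. Each step maximizes a Rayleigh quotient, so its local maxima in function space are global.

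## 5 WORKED EXAMPLES

**Three pairs identify what no single pair does.** Let $a,b,e\in\mathbb R^r$ be standard Gaussian vectors, jointly Gaussian with all cross-covariances $\rho I$, where $0<\rho<1$. Let the three views see $(a,b)$, $(a,e)$, and $(b,e)$ without noise.

Each pair has canonical correlations $1$ and $\rho/(1+\rho)$, so both dominance conditions of Anonymous (2027) fail. A single recorded pair admits no free walk and gives $\mathcal I_i^{\rm meas}=0$. With all pairs recorded, the walk $1\to2\to3$ is free and has an invertible $R_w$. By symmetry all sources are affinely identifiable, and Theorem 4.5 recovers each from one walk. For $\rho=0$ and $r\ge2$, no direction is identifiable, even under diffeomorphisms.

**One more shared latent can destroy identifiability.** Keep $\rho>0$ and $r\ge2$, and give all three views an independent scalar latent $c_0$. Rotating $a$, $b$, and $e$ together by an angle that depends on $c_0$ preserves the joint law. Equation 5 gives $\mathcal I_i^{\rm cont}=\operatorname{span}(c_0)$. By Theorem 4.4, a generic perturbation of $\Sigma$ restores identifiability under homeomorphisms, but not under measurable maps.

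**Content and style.** Let two noiseless views share at least two latents and have equally many private ones. For generic $\Sigma$, the subspace identifiable under homeomorphisms is spanned by the private latents after regression on the shared ones. The shared content is exactly the part that has no identifiable affine structure.

**Private latents.** Let every nonempty proper subset of $N\ge3$ views have $r\ge1$ latents of its own. Each subset is incomparable with its complement, so every excess is nonpositive. The singletons connect the graph $(\mathcal H,\parallel)$. With all pairs recorded and generic $\Sigma$, every source is affinely identifiable in both classes, although each contains latents that no other view sees.

## 6 DISCUSSION

For Gaussian sources and injective views, nonlinear identifiability is decided by linear algebra on the recorded cross-covariances. Every nonlinear ambiguity is controlled by variables that all the affected views know exactly. Walks through views with no such variable remove the ambiguity and also supply a correlation objective.

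The results rely on Gaussianity and concern population laws. Theorem 4.5 recovers $\mathcal I_i^{\rm meas}$, which can be smaller than $\mathcal I_i^{\rm cont}$. Its stability constant can grow exponentially with $d$, and the full family of walks can be exponentially large. We report no numerical experiments.

**Future Work.** Open problems include an objective for the remaining directions in $\mathcal I_i^{\rm cont}$, sample complexity bounds for walk operators, and a normal form for non-Gaussian sources.

## A BLOCK DECOMPOSITION: PROOF OF LEMMA 1

The argument uses only Hilbert space geometry, so it also applies to the spaces $\mathcal L_i'$ of any explanation.

Since $R_{ij}=R_{ji}^\top$, the adjoint of a morphism is a morphism, and the orthogonal complement of a subsystem is a subsystem. Hence orthogonal projection onto a subsystem is a morphism, and every subsystem is an orthogonal sum of irreducibles.

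**Step 1: Walks inside an irreducible.** Let $\mathcal V$ be irreducible with support $S$, and let $0\ne\ell\in\mathcal V_i$. Consider the family of subspaces spanned by the vectors $R_w\ell$, over walks from $i$ of length at most $k$. Its total dimension increases strictly with $k$ until it is a subsystem. By minimality it equals $\mathcal V$ when $k=M$.

Thus any view of $S$ can be reached in at most $M$ steps with a nonzero image. Repeating from that image gives a walk of length at most $NM$ that visits all of $S$ and has $R_w\ell\neq0$. Such a walk never leaves $S$. In particular, $S$ is connected.

**Step 2: Schur's argument.** Let $X$ be a morphism defined on $\mathcal V$. The eigenspaces of $X^\top X$ are subsystems of $\mathcal V$. Therefore $X$ is either zero or a multiple of an isometry, with the same multiple in all views.

An isometric copy of $\mathcal V$ has the same support. It is all-or-nothing exactly when $\mathcal V$ is, because this property says that each nonzero $\mathcal V_i$ is a line and that regression preserves norms on the edges inside $S$.

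Apply this to the projection of one irreducible onto another. It shows that irreducibles from different blocks are orthogonal, which gives the decomposition in (a). Applying it to an arbitrary morphism gives the rest of (a).

For (c), split $\mathcal Y^S$ orthogonally into irreducibles, all of which have support $S$. Apply Step 1 to a nonzero component of $\ell$. The images of the other components are orthogonal to its image and cannot cancel it.

**Step 3: Common variables.** Let $\ell\in\mathcal C_S$, fix a block, and let $\ell_i$ be the component of $\ell$ in that block at view $i\in S$. On an edge inside $S$ we have $\ell_j=R_{ji}\ell_i$ and $\ell_i=R_{ij}\ell_j$. Their norms are equal, so $\ell_i=\ell_j$ as random variables.

The component is therefore the same at all views of $S$, and it vanishes unless the support of the block contains $S$. For the block $\mathcal Y^S$, the component lies in $\mathcal C_S$ and has zero regression on $\partial S$. It belongs to $\mathcal U^S\cap\mathcal Y_i^S=0$. This proves (b). □

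## B NORMAL FORM: PROOF OF THEOREM 4.1

**Lemma 2 (Gaussian eigenfunctions).** *Let $A$ be a positive semidefinite contraction on a Gaussian space $\mathcal L$. Let $\mathcal C=\ker(I-A)$, and let $(\eta_k)$ be an orthonormal basis of $\mathcal L\ominus\mathcal C$. Suppose that $f$ has a Gaussian law and that $\Gamma(A)f=tf$ with $0<t<1$. Then $f=\sum_k\varphi_k\eta_k$ for some $\varphi_k\in L^2(\sigma(\mathcal C))$.*

*Proof.* Diagonalize $A$. Let $\xi$ list the coordinates with eigenvalue one, and let $y$ list those with eigenvalues $t_k\in(0,1)$. Products of Hermite polynomials diagonalize $\Gamma(A)$, and those involving $\ker A$ have eigenvalue zero. Therefore

$$f=\sum_{\beta:\ \prod_kt_k^{\beta_k}=t}\varphi_\beta(\xi)H_\beta(y).$$

This sum is finite and excludes $\beta=0$.

Since $f$ is Gaussian, $\mathbb Ee^{\kappa f^2}<\infty$ for some $\kappa>0$. For almost every $\xi$, the polynomial $p=f(\xi,\cdot)$ thus satisfies $\mathbb Ee^{\kappa p(y)^2}<\infty$. A polynomial of degree at least two has absolute value at least a positive multiple of $\|y\|^2$ on an open cone outside a ball. This would make the expectation infinite. Hence only terms with $|\beta|=1$ remain. □

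Fix an explanation, and mark all objects built from it with a prime. Steps 1–4 prove necessity. They use joint Gaussianity only on edges, so the two models play symmetric roles.

**Step 1: Common $\sigma$-fields.** Both models have the same fields $\mathcal F_i$. By Proposition 1,

$$\Gamma(R_w^\top R_w)=\mathcal T_w^*\mathcal T_w=\Gamma(R_w'^\top R_w'). \tag{7}$$

Choose a walk that visits exactly $S$, and compare the fixed spaces of the two sides. By Equation 1, $\sigma(\mathcal C_S)=\sigma(\mathcal C_S')$. Denote this field by $\mathcal G_S$.

**Step 2: All-or-nothing blocks.** The space $\mathcal C_S\ominus\mathcal U^S$ is the sum of the projections of $\mathcal L_j$ onto $\mathcal C_S$, over $j\in\partial S$. Each $\mathcal C_S+\mathcal L_j$ is Gaussian, because $j$ has a neighbor in $S$. The range of an operator $\Gamma(B)$ generates the same $\sigma$-field as the range of $B$. Hence

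$$\sigma(v^S)=\sigma\big(\mathbb E[F\mid\mathcal G_S]:\ F\in L^2(\mathcal F_j),\ j\in\partial S\big)=\sigma(v'^S). \tag{8}$$

An orthonormal basis $\hat u^S$ of $\mathcal U'^S$ is therefore independent of $v^S$, and together they generate $\mathcal G_S$.

**Step 3: Coupled blocks are conditionally linear.** Fix $i\in S$, and let $w$ be a walk from $i$ that visits exactly $S$. The matrix $R_w^\top R_w$ preserves $\mathcal Y_i^S$. It has no eigenvalue one there, by Equation 1 and Lemma 1(b). By Lemma 1(c), these matrices have no common kernel in $\mathcal Y_i^S$. Their eigenvectors with eigenvalues in $(0,1)$ therefore span $\mathcal Y_i^S$.

Each such eigenvector is a Gaussian eigenfunction of the operator in Equation 7. Apply Lemma 2 in the primed model. For an orthonormal basis $(\eta_k')$ of $\mathcal L_i'\ominus\mathcal C_S'$, every $\ell\in\mathcal Y_i^S$ has an expansion

$$\ell=\sum_k\varphi_k\eta_k',\qquad\varphi_k\in L^2(\mathcal G_S). \tag{9}$$

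The vector $\eta'$ is independent of $\mathcal G_S$. So the coefficients $\varphi_k=\mathbb E[\ell\eta_k'\mid\mathcal G_S]$ are unique and linear in $\ell$. Freezing them at an outcome $\omega$ defines a $\mathcal G_S$-measurable random linear map

$$\Phi_i(\omega):\mathcal Y_i^S\to\mathcal L_i',\qquad\Phi_i(\omega)\ell=\sum_k\varphi_k(\omega)\eta_k'.$$

**Step 4: The random map is an isomorphism of blocks.** The space $\mathcal Y_i^S$ is independent of $\mathcal G_S$. Hence $\|\Phi_i\ell\|^2=\mathbb E[\ell^2\mid\mathcal G_S]=\|\ell\|^2$, and $\Phi_i$ is almost surely an isometry.

Consider an edge with $i,j\in S$. The coefficients in Equation 9 are $\mathcal F_j$-measurable, so

$$R_{ji}\ell=\mathbb E[\ell\mid\mathcal F_j]=\sum_k\varphi_k\,R_{ji}'\eta_k'.$$

Each $R_{ji}'\eta_k'$ is orthogonal to $\mathcal C_S'$. Uniqueness of the expansion at view $j$ gives $\Phi_jR_{ji}=R_{ji}'\Phi_i$.

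Now consider an edge with $i\in S$ and $j\notin S$. In the Gaussian space $\mathcal L_i+\mathcal L_j$, the variable $\ell$ is orthogonal to $\mathcal C_S+\mathcal L_j$. It is thus independent of $\mathcal G_S\vee\mathcal F_j$. For every $\ell'\in\mathcal L_j'$,

$$0=\mathbb E[\ell\ell'\mid\mathcal G_S]=\sum_k\varphi_k\,\mathbb E[\eta_k'\ell'\mid\mathcal G_S]=\sum_k\varphi_k\langle\eta_k',\ell'\rangle.$$

The last equality holds because $\eta_k'$, $\ell'$, and $\mathcal C_S'$ are jointly Gaussian and $\eta_k'\perp\mathcal C_S'$. Thus $R_{ji}'\Phi_i=0$.

It follows that $\Phi$ is almost surely an isometric morphism. Its image lies in $\mathcal Y'^S$, by Step 2 of Appendix A. Exchanging the two models shows that the dimensions agree, so $\Phi$ is onto.

Fix one isometric isomorphism $\Phi^0:\mathcal Y^S\to\mathcal Y'^S$. Let $\hat y_i^S$ be the image of the basis $y_i^S$ under $\Phi^0$, and put $O^S=(\Phi^0)^{-1}\Phi$. Equation 9 becomes $y_i^S=(O_i^S)^\top\hat y_i^S$. Together with Step 2 and Lemma 1(a) for the primed model, this proves Equation 3.

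**Step 5: Sufficiency.** Suppose that Equation 3 holds, and fix an edge $\{i,j\}$ or a single view. List the blocks meeting it by decreasing support size, with $\mathcal U^S$ before $\mathcal Y^S$. Regression preserves blocks, so the corresponding vectors $u^S$ and $(y_i^S,y_j^S)$ are mutually independent.

By Lemma 1(b), $v^S$ is a function of earlier blocks. Conditionally on the earlier blocks, $\hat u^S$ is therefore standard Gaussian. The symmetry $O^S$ is also determined by blocks earlier than $\mathcal Y^S$. Conditionally on these, $(\hat y_i^S,\hat y_j^S)$ has the law of $(y_i^S,y_j^S)$. The new blocks are thus independent Gaussian vectors.

Within a single view, the original blocks can be recovered from the new ones in the same order. Hence $\sigma(z_i)=\mathcal F_i$.

If $\mathcal E$ is complete, distinct blocks are orthogonal across all views, and a symmetry preserves the full covariance of its block. The same argument then applies to all views at once. □

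## C IDENTIFIABLE SUBSPACES: PROOFS OF THEOREM 4.2 AND COROLLARY 4.3

**Step 1: Explanations that lose a direction.** Let $\ell=a^\top s_i$. Take a block whose support $S\ni i$ is a sharing set. Let $Q$ be a symmetry of this block, extended by the identity, with $Q_i^\top a\ne a$. Define

$$\xi=\begin{cases}\|u^S\|^2+\|v^S\|^2&\text{for the block }\mathcal Y^S,\\ \|u^S\|^2&\text{for the block }\mathcal U^S.\end{cases}$$

Apply to the block a symmetry $O(\xi)$ that equals $I$ for $\xi\le1$ and $Q$ for $\xi\ge2$. This map leaves $\xi$ unchanged and is therefore invertible. It has the form of Equation 3. For $\mathcal U^S$, this uses the fact that an orthogonal map depending only on the radius preserves the standard Gaussian law.

Suppose that $a^\top s_i=b^\top z_i$. The open set $\{\xi<1\}$ forces $b=a$, and the open set $\{\xi>2\}$ then forces $Q_i^\top a=a$. This is a contradiction, so $\ell\notin\mathcal L_i'$.

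If $Q=e^{\tau X}$ for a skew-symmetric morphism $X$ of the block, we may take $O(\xi)=e^{\theta(\xi)X}$ with $\theta$ smooth. The explanation then consists of $C^\infty$ diffeomorphisms.

**Step 2: The measurable class.** Let $\mathcal J_i$ be the sum of the $\mathcal Y_i^S$ over sets $S$ that are not sharing sets. For these sets $O^S$ is constant, so $\mathcal J_i\subseteq\mathcal I_i^{\rm meas}$. Every other nonzero block has a sharing set as its support. Step 1 with $Q=-I$ on that block excludes every $\ell$ with a component there. Thus $\mathcal I_i^{\rm meas}=\mathcal J_i$.

A free walk leaves every sharing set, so $R_w$ annihilates $\mathcal L_i\ominus\mathcal J_i$. By Lemma 1(c), each nonzero element of $\mathcal J_i$ survives some free walk of length at most $NM$. This proves Equation 4.

**Step 3: The upper bound in the continuous class.** Suppose that $X_i\ell\ne0$ for a local generator $X$. Then $X$ moves the component of $\ell$ in some block. By Lemma 1(a), the support of this block lies inside the sharing set of $X$, so it is itself a sharing set. Restrict $X$ to this block and apply Step 1 with a small $\tau\ne0$. It gives a smooth explanation that excludes $\ell$.

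For the converse, fix a continuous explanation, and let every local generator annihilate $\ell$. Each block component of $\ell$ has the same property. Components in $\mathcal J_i$ lie in $\mathcal L_i'$ by Step 2. The next two steps treat the others.

**Step 4: Coupled components.** Let $a^\top y_i^S$ be such a component, where $S$ is a sharing set. The symmetries of $\mathcal Y^S$ form a compact Lie group, whose Lie algebra consists of local generators after extension by zero. The identity component of this group fixes $a$, so the orbit of $a$ is finite.

Write $\chi=(u^S,v^S)$. The vector $\hat y_i^S$ is a continuous function of $s_i$. For almost every $\chi$, the identity $\hat y_i^S=O_i^S(\chi)y_i^S$ therefore holds for all values of the remaining coordinates. Evaluating it at basis vectors shows that $O_i^S$ has a continuous version.

The continuous function $\chi\mapsto O_i^S(\chi)a$ takes values in a finite set almost everywhere, so it equals a constant $b$. Hence $a^\top y_i^S=b^\top\hat y_i^S\in\mathcal L_i'$.

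**Step 5: All-or-nothing components.** A continuous function that agrees almost everywhere with a function of some of its coordinates depends only on those coordinates. Apply this to the homeomorphism $f_i\circ g_i$ and its inverse, using Step 1 of Appendix B and Equation 8. It follows that

$$(u^S,v^S)\mapsto(\hat u^S,v'^S)\qquad\text{and}\qquad v^S\mapsto v'^S$$

are homeomorphisms. Invariance of dimension gives $\dim\mathcal U'^S=\dim\mathcal U^S$. All corresponding blocks are thus isomorphic, which proves the assertion about edge covariances.

If $\dim\mathcal U^S\ge2$, every skew-symmetric map of $\mathcal U^S$ is a local generator, so the component of $\ell$ there is zero.

If $\dim\mathcal U^S=1$, write $\hat u^S=\psi(u^S,v^S)$. For each $v$, the function $\psi(\cdot,v)$ is continuous and injective, hence monotone. For almost every $v$ it preserves the standard Gaussian law, so it is $\pm$ the identity. Continuity makes the sign constant. Therefore $u^S=\pm\hat u^S\in\mathcal L_i'$. This proves Equation 5. □

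**Proof of Corollary 4.3.** If $\|R_{ij}\|<1$ on every edge, only singletons are sharing sets. Every walk of positive length is free, so Equation 4 reduces to $\sum_j\operatorname{col}(R_{ij})$, with $j$ ranging over the neighbors of $i$. The local generators at view $i$ are exactly the skew-symmetric maps of the orthogonal complement of this space. A nonzero one exists if and only if $p_i\ge2$. □

## D NOISELESS VIEWS: PROOF OF THEOREM 4.4

**Step 1: Residual spaces.** The coordinates of $c$ are linearly independent. Hence $\mathcal C_H$ is spanned by the latents whose visibility sets contain $H$. For $H\in\mathcal H$, put

$$\mathcal D_H=\mathcal C_H\ominus\sum_{H'\in\mathcal H,\ H'\supsetneq H}\mathcal C_{H'},$$

and let $Q_H$ be the orthogonal projection onto $\mathcal D_H$. Then $\dim\mathcal D_H=n_H$, and $\mathcal L_i$ is the direct sum of the $\mathcal D_H$ with $H\ni i$. Spaces indexed by distinct nested sets are orthogonal.

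Choose orthonormal bases by applying Gram–Schmidt to the regression residuals. Let $K_H$ be the matrix of inner products between the basis of $\mathcal D_H$ and the bases of all $\mathcal D_{H'}$ with $H'\parallel H$. It has $n_H$ rows and $n_H-e_H$ columns. The matrix $K_HK_H^\top$ represents

$$G_H=\sum_{H'\parallel H}Q_HQ_{H'}Q_H\quad\text{on }\mathcal D_H.$$

We claim that $\ker G_H=\mathcal U^H$. A vector in this kernel is orthogonal to every other $\mathcal D_{H'}$, and hence to $\mathcal L_j$ for all $j\notin H$. Conversely, every $H'$ that strictly contains $H$ or is incomparable with it contains a view outside $H$. So $\mathcal U^H$ is orthogonal to $\mathcal C_{H'}$ for all these sets.

**Step 2: Genericity.** For almost every $\Sigma$, each $K_H$ has two properties.

1. It has full rank and distinct nonzero singular values.
2. If $e_H\le0$, no eigenvector of $G_H$ is orthogonal to a column of $K_H$.

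Each property follows from the nonvanishing of a polynomial in $K_H$. For the first, use the determinant and discriminant of the smaller Gram matrix. For the second, use $\det[k,G_Hk,\dots,G_H^{n_H-1}k]$ for each column $k$. These polynomials are nonzero, as one sees by choosing distinct positive singular values and right singular vectors with no zero entries.

The matrix $K_H$ is real-analytic in $\Sigma$ on the connected cone $\Sigma\succ0$. It takes every sufficiently small value $K$. To see this, start from $\Sigma=I$ and insert $K$ as the cross-covariance between group $H$ and the groups incomparable with it. None of these groups is then correlated with a group whose visibility set strictly contains its own, so $K_H=K$.

The exceptional covariances thus lie in the zero set of a nonzero analytic function, which is a null set. Property 1 gives $\dim\mathcal U^H=\max(e_H,0)$.

**Step 3: Morphisms commute with the residual projections.** Let $\Pi_j$ be orthogonal projection onto $\mathcal L_j$, and let $X$ be a morphism. Since all pairs are edges,

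$$\Pi_j\sum_iX_i\ell_i=X_j\Pi_j\sum_i\ell_i\qquad(\ell_i\in\mathcal L_i).$$

Hence $\sum_i\ell_i\mapsto\sum_iX_i\ell_i$ is a well-defined operator on $\sum_i\mathcal L_i$. Both it and its adjoint commute with every $\Pi_j$. They preserve all spaces obtained from the $\mathcal L_j$ by intersections, sums, and orthogonal complements. Therefore $X$ commutes with every $Q_H$ and $G_H$.

**Step 4: Part (a).** A local generator preserves each one-dimensional eigenspace of $G_H$. Being skew-symmetric, it vanishes there. By property 1 it can act only on the spaces $\mathcal U^H$ with $e_H\ge2$. Conversely, every skew-symmetric map of such a space is a local generator. Equation 5 gives (a).

**Step 5: Necessity in part (b).** If some $e_H>0$, then $\mathcal U^H\ne0$, and identifiability fails by Step 2 of Appendix C.

Suppose instead that $(\mathcal H,\parallel)$ is disconnected. Let $\mathcal H_0$ be the component of a set of least cardinality, and take $H^*\in\mathcal H\setminus\mathcal H_0$. The set $H^*$ is comparable with every member of $\mathcal H_0$ and contains the chosen smallest set. If $H\subset H^*$ and $H'\parallel H$ in $\mathcal H_0$, then $H'\supset H^*$ is impossible, so $H'\subset H^*$. By connectedness, $H^*$ contains every member of $\mathcal H_0$.

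Residual spaces from different components are orthogonal. Hence the spaces $\sum_{H\in\mathcal H_0,\,H\ni i}\mathcal D_H$ form a nonzero subsystem supported inside the sharing set $H^*$. Every free walk annihilates it, so identifiability fails by Equation 4.

**Step 6: Sufficiency in part (b).** Assume both conditions, and let $X$ be the projection onto a nonzero subsystem. Then $X\mathcal D_H\ne0$ for some $H$. This space is invariant under $G_H$, so it contains an eigenvector $\ell$. For $H'\parallel H$, property 2 gives

$$0\ne Q_{H'}\ell=XQ_{H'}\ell\in X\mathcal D_{H'}.$$

By connectedness, $X\mathcal D_H\ne0$ for every $H\in\mathcal H$. Every nonzero subsystem therefore has support $[N]$. This is not a sharing set, since otherwise $e_{[N]}=n_{[N]}>0$. Step 2 of Appendix C now gives $\mathcal I_i^{\rm meas}=\mathcal L_i$. □

## E WALK CORRELATIONS: PROOF OF THEOREM 4.5

Put $A_w=(R_w^\top R_w)^n$. Then $0\preceq A_w\preceq I/8$, and $\mathcal K$ is the average of the $\Gamma(A_w)$. Write the penalty in Equation 6 as $\lambda\langle f,\mathcal M_\zeta f\rangle$, and set $\mu_{d+1}=0$.

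Let $k\le d+1$. Assume inductively that $\zeta_1,\dots,\zeta_{k-1}$ are orthonormal eigenvectors of $G$ in $\mathcal L_i$, with eigenvalues $\mu_1,\dots,\mu_{k-1}$. Let $\Pi$ project $\mathcal L_i$ onto their span. Split the centered functions orthogonally into three spaces:

- $\mathcal A_0$, the centered functions of $\zeta_{<k}$;
- $\mathcal A_1=(I-\Pi)\mathcal L_i$;
- $\mathcal A_2$, the functions with Hermite degrees at least two and $\Gamma(\Pi)f=0$.

The penalty depends only on $\mathbb E[f\mid\zeta_{<k}]=\Gamma(\Pi)f$. Hence $\mathcal M_\zeta$ vanishes on $\mathcal A_1\oplus\mathcal A_2$. The self-adjoint operator $\mathcal B=\mathcal K-\lambda\mathcal M_\zeta$ thus preserves $\mathcal A_1$ and equals $G$ there. On this space $G\preceq\mu_kI$, and $\mu_k$ is an eigenvalue if $k\le d$.

**Step 1: Modes that contain a new direction.** Let $f\in\mathcal A_2$ have Hermite degree $q$. As a tensor it satisfies $\Pi^{\otimes q}f=0$. It is therefore the orthogonal sum of the tensors

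$$f^{(l)}=\big(\Pi^{\otimes(l-1)}\otimes(I-\Pi)\otimes I^{\otimes(q-l)}\big)f,\qquad l=1,\dots,q.$$

Let $A_w^{[l]}$ denote $A_w$ acting in slot $l$ alone. Cauchy–Schwarz and $A_w^{\otimes q}\preceq8^{1-q}A_w^{[l]}$ give

$$\langle f,A_w^{\otimes q}f\rangle\le q\sum_l\langle f^{(l)},A_w^{\otimes q}f^{(l)}\rangle\le q\,8^{1-q}\sum_l\langle f^{(l)},A_w^{[l]}f^{(l)}\rangle.$$

Averaging over $w$ replaces $A_w$ by $G$ on the right. Slot $l$ of $f^{(l)}$ lies in $\mathcal A_1$, so the average is at most $q\,8^{1-q}\mu_k\|f\|^2$. The operator $\mathcal K$ preserves degrees, and $q\,8^{1-q}\le1/4$ for $q\ge2$. Thus

$$\langle f,\mathcal Kf\rangle\le\tfrac14\mu_k\|f\|^2\qquad(f\in\mathcal A_2). \tag{10}$$

**Step 2: Functions of earlier coordinates.** Identify $\mathcal A_0$ with the centered $L^2$ space of the standard Gaussian law on $\mathbb R^{k-1}$. On this space the quadratic form of $\mathcal K$ is bounded by that of the compact operator $\mathcal N=\Gamma(I/8)$. The form of $\mathcal M_\zeta$ is strictly positive, because the Gaussian kernel has a positive Fourier transform. Under this identification, $\mathcal N$ and $\mathcal M_\zeta$ depend only on $k$.

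We claim that, for all sufficiently large $\lambda$,

$$2\mathcal N-\lambda\mathcal M_\zeta\preceq\tfrac12\mu I\quad\text{on }\mathcal A_0. \tag{11}$$

Otherwise there are $\lambda_r\to\infty$ and unit vectors $f_r$ with

$$2\langle f_r,\mathcal Nf_r\rangle>\tfrac12\mu+\lambda_r\langle f_r,\mathcal M_\zeta f_r\rangle.$$

Then $\langle f_r,\mathcal M_\zeta f_r\rangle\to0$, so every weak limit point of $f_r$ is zero. Compactness gives $\langle f_r,\mathcal Nf_r\rangle\to0$, a contradiction. Choose $\lambda_0$ so that Equation 11 holds for all $k\le d+1$.

**Step 3: Exact recovery.** Let $f=f_0+f_2\in\mathcal A_0\oplus\mathcal A_2$. Positivity of $\mathcal K$ and Equations 10–11 give

$$\begin{aligned}\langle f,\mathcal Bf\rangle&\le2\langle f_0,\mathcal Kf_0\rangle-\lambda\langle f_0,\mathcal M_\zeta f_0\rangle+2\langle f_2,\mathcal Kf_2\rangle\\&\le\tfrac12\mu\|f_0\|^2+\tfrac12\mu_k\|f_2\|^2.\end{aligned}$$

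For $k\le d$, this is at most $\tfrac12\mu_k\|f\|^2$. The maximizers of $J_k$ are therefore exactly the unit eigenvectors of $G$ in $\mathcal A_1$ with eigenvalue $\mu_k$. This continues the induction.

After $d$ steps, the coordinates span $\operatorname{col}(G)=\sum_w\operatorname{col}(R_w^\top)$. For $k=d+1$, the same bound gives $\sup J_{d+1}\le\mu/2$. This proves (a).

**Step 4: Stability.** Let $\Delta$ be the minimum of $\mu/2$ and the gaps between the distinct $\mu_k$. By Step 3, at each step $k\le d$ the top eigenvalue of $\mathcal B$ is separated from the rest of its spectrum by at least $\Delta$.

Suppose that the computed coordinates $\hat\zeta_{<k}$ are within $r_{k-1}$ in $L^2$ of an exact sequence $\zeta_{<k}$, with $r_0=0$. The function $t\mapsto e^{-\|t\|^2/2}$ is $1$-Lipschitz, so the Hilbert–Schmidt bound gives $\|\mathcal M_{\hat\zeta}-\mathcal M_\zeta\|\le2r_{k-1}$. The operator used at step $k$ is thus within $\eta=\delta+2\lambda r_{k-1}$ of $\mathcal B$.

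Let $\zeta_k$ be a unit vector in the top eigenspace of $\mathcal B$ nearest to $\hat\zeta_k$, and let $\theta\in[0,\pi/2]$ be the angle between them. The projections onto these two vectors differ by $2\sin\theta$ in trace norm. Near-optimality of $\hat\zeta_k$ gives

$$\Delta\sin^2\theta\le\langle\zeta_k,\mathcal B\zeta_k\rangle-\langle\hat\zeta_k,\mathcal B\hat\zeta_k\rangle\le\varepsilon+2\eta\sin\theta.$$

Hence $\sin\theta\le2\eta/\Delta+\sqrt{\varepsilon/\Delta}$. Since $\|\hat\zeta_k-\zeta_k\|\le\sqrt2\sin\theta$, we may take

$$r_k=r_{k-1}+\sqrt2\left(\frac{2\delta+4\lambda r_{k-1}}{\Delta}+\sqrt{\frac\varepsilon\Delta}\right).$$

Iterating this recursion $d$ times proves (b). □
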